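\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Athena}{\textsc{Athena}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\Bravo}{\textsc{Bravo}\xspace}
\newcommand{\Providence}{\textsc{Providence}\xspace}
\newcommand{\Themis}{\textsc{Themis}\xspace}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Adaptive Round Sizes in\\ Risk-Limiting Ballot Polling Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \Minerva ballot polling audit needs far fewer ballots than \Bravo, but its risk limit is proven only for round sizes fixed in advance. Election officials want to choose each round after seeing the sample so far. We determine, up to constant factors, how much efficiency any audit must give up in exchange for this freedom.

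Consider audits that, on every schedule of at most $J$ rounds, are as likely to have stopped by each round as the best audit with risk limit $a$ designed for that schedule. For fixed $J$ and pre-determined round sizes, risk $O(a)$ suffices. We prove that with adaptive round sizes the least possible risk is
\[ \Theta\big(a\,(\log 1/a)^{1-2^{1-J}}\big). \]
The lower bound holds for all audits, including those that use selection order and randomization. The upper bound is attained, for all margins at once, by an audit that uses only tallies. A refinement shows that the logarithmic advantage an audit can guarantee over \Bravo is halved by each additional adaptive round.

We also settle the status of \Minerva. It is not risk-limiting under adaptive round sizes. With any number of rounds, its worst-case risk at nominal limit $\alpha$ is $\Theta(\alpha\sqrt{\log 1/\alpha})$, and the constant tends to $\sqrt{\pi}/2$ as $\alpha$ and the margin tend to zero. Every audit as efficient as \Minerva has risk at least of this order. Hence, for small risk limits, no audit combines the efficiency of \Minerva with the flexibility of \Bravo.
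\end{abstract}

\section{Introduction}
\label{sec:intro}
Ballot polling audits draw ballots in rounds. Zag\'orski, McClearn, Morin, McBurnett and Vora \cite{athena} showed that a stopping rule can profit from this. Their audits \Minerva and \Athena replace the likelihood ratio of \Bravo \cite{bravo} by a ratio of tails. At risk limit $0.1$, this roughly halves the first round that {\em end-of-round} \Bravo needs in order to stop with probability $0.9$.

Their guarantee requires the round schedule to be fixed before the audit begins. \Bravo has no such requirement: an official whose sample nearly passed may draw a small second round, and one whose sample was poor may draw a large one. This paper determines how much of the gain from drawing in rounds survives when officials have that freedom.

\subsection{Problem}
We address three questions raised by \cite{athena} and by Broadrick, Vora and Zag\'orski \cite[Section 1.2]{providence}.
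\begin{itemize}
\item What is the risk of \Minerva when round sizes may depend on the sample?
\item Can an audit be as efficient as \Minerva and remain risk-limiting however round sizes are chosen? The \Providence audit \cite{providence} achieves this in the first round. For later rounds the evidence comes from simulations.
\item How efficient can a round-by-round audit be? The authors of \cite{athena} place this problem between those solved by Neyman and Pearson (one round) and by Wald (a decision after every ballot).
\end{itemize}
We measure efficiency by the probability of having stopped by a given round. This is the quantity that \cite{athena,providence} use to choose round sizes.

\subsection{Our Contributions}
The results concern small risk limits and announced margins of at most $1/2$. Their constants do not depend on the margin.
\begin{enumerate}
\item We find the least adaptive risk of an audit that competes, in each of its first $J$ rounds, with all audits of risk limit $a$. It has order $aW^{1-2^{1-J}}$, where $W\le\log(1/a)$ measures the range of sample sizes over which the audit must compete (Theorems \ref{thm:upper} and \ref{thm:lower}). When that range spans at most a factor of two, the constants are independent of $J$. One formula then covers every case from one round to ballot-by-ballot decisions.
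\item We show that this optimum is attained by comparing the ordinary binomial p-value of the whole sample with a constant. The rule needs neither selection order nor the announced tally. Equivalently, we find the order of the worst-case error of the binomial test under $J$ adaptively sized stages. The two-stage Gaussian case is due to Proschan and Hunsberger \cite{ph}.
\item We prove that the adaptive risk of \Minerva has order $\alpha\sqrt{\log(1/\alpha)}$, and find the leading constant for close elections (Theorem \ref{thm:minerva}). Two rounds suffice to reach this risk, and unlimited rounds do not increase it asymptotically.
\item We prove that every audit as efficient as \Minerva on two-round schedules has adaptive risk at least of the same order (Theorem \ref{thm:impossible}). This answers the second question in the negative.
\end{enumerate}
We do not claim to minimize the expected number of ballots, and most of our constants are not explicit. Section \ref{sec:themis} shows how to calibrate the audit exactly without them.

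\subsection{Organization}
Section \ref{sec:model} contains definitions and earlier work. Section \ref{sec:problem} gives a small attack on \Minerva. Section \ref{sec:themis} defines the audit that attains our bound. Section \ref{sec:theorems} outlines the arguments and states the theorems, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{The Model}
\label{sec:model}
As in \cite{athena}, the contest has two candidates and ballots are drawn with replacement. After $n$ draws, $k$ of them for the announced winner, the {\em lead} is $S_n=2k-n$. We write $P_\theta$ and $E_\theta$ for probability and expectation when the true margin is $\theta$. The announced fractional tally is $p$, and the announced margin is $\mu=2p-1$. The null hypothesis is $\theta=0$ and the alternative is $\theta=\mu$.

\subsection{The Model}
A {\em schedule} is a sequence $n_1<n_2<\cdots$ of cumulative sample sizes. After round $j$, an {\em audit} either stops and declares the outcome correct, or continues. It may use $n_1,\ldots,n_j$, the ballots drawn so far in selection order, and its own coin flips. It does not know future round sizes.

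A {\em strategy} chooses each $n_{j+1}$ from the ordered ballots drawn so far and its own coin flips.

\begin{definition}[Adaptive risk]
For $J\in\{1,2,\ldots,\infty\}$, the adaptive risk $\rho_J(\mathcal A)$ of an audit $\mathcal A$ is the supremum, over strategies, of the $P_0$-probability that $\mathcal A$ stops within $J$ rounds.
\end{definition}
An audit with $\rho_\infty\le\alpha$ is a {\em strategy-proof} risk-limiting audit in the sense of \cite{providence}.

Our upper bounds concern audits that stop when the lead reaches a threshold determined by the schedule so far. For these, the tie is the worst incorrect outcome. Indeed, a strategy facing a tie can simulate any $\theta<0$ by privately relabeling some winner ballots as loser ballots, and the real lead is never below the simulated one.

Let $\beta_a(n,\theta)$ be the power against $\theta>0$ of the most powerful level-$a$ test on $n$ ballots. On a pre-determined schedule, an audit of risk at most $a$ stops by round $j$ with probability at most $\beta_a(n_j,\theta)$. An audit that saves all its risk for round $j$ attains this bound.

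\begin{definition}[Efficient audit]
\label{def:efficient}
An audit is $(a,J)$-{\em efficient} at margin $\theta$ on the range $[N_0,N_1]$ if
\begin{equation}
\label{eq:efficient}
P_\theta(\text{the audit stops by round } j)\ \ge\ \beta_a(n_j,\theta)
\end{equation}
for every $j\le J$ and every pre-determined schedule with $N_0\le n_j\le N_1$.
\end{definition}
Such an audit matches every audit with risk limit $a$, including one that is told the schedule and the true margin in advance.

\subsection{Related Work}
\label{sec:related}
{\em End-of-round} \Bravo stops when the likelihood ratio $\sigma=(2p)^k(2-2p)^{n-k}$ is at least $1/\alpha$ at the end of a round.

\begin{definition}[\Minerva and \Athena \cite{athena}]
Treat $n_1,\ldots,n_j$ as fixed, and let $U$ be the event that the audit has not stopped before round $j$. \Minerva stops in round $j$ with lead $s$ if
\[ \frac{P_\mu(U,\ S_{n_j}\ge s)}{P_0(U,\ S_{n_j}\ge s)}\ \ge\ \frac1\alpha. \]
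\Athena with parameter $\delta\ge\alpha$ requires, in addition, that $\sigma\ge1/\delta$.
\end{definition}
We use two facts from \cite[Theorems 1, 2 and 6]{athena}. In each round, both audits stop exactly when the lead reaches a threshold. Both also stop whenever $\sigma\ge1/\alpha$ at the end of a round.

\Providence \cite{providence} applies the tail ratio to the latest round only, and is strategy-proof. Fischer and Ramdas \cite{fr} improve Wald's test by removing its overshoot. M\"uller and Sch\"afer \cite{ms} and Koning and van Meer \cite{kvm} show that a test can be made flexible with no loss at one planned sample size. We ask what is lost when no size is planned.

Proschan and Hunsberger \cite{ph} showed that a level-$a$ Gaussian test with an adaptively sized second stage has worst-case error $a+\frac14e^{-z_a^2/2}$, where $z_a$ is the upper $a$-quantile of the standard normal law. Our Lemma \ref{lem:circle} is a binomial version of their bound, and the constant $\sqrt\pi/2$ comes from it. Like \Minerva, the error-spending tests of Lan and DeMets \cite{ld} assume that the schedule does not depend on the data. Violations of that assumption are studied numerically in \cite{pfw}.

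The error of a significance test repeated after every observation is classical, as is the change of measure to a mixture with which our upper bound begins; see Siegmund \cite{siegmund}. Stage sizes that shrink by repeated square roots appear in the multistage samplers of Bartroff \cite{bartroff}, where they minimize sampling cost. In our lower bound an adversary uses them to maximize risk. We know of no earlier determination of the worst-case order for $3\le J<\infty$, or of a matching lower bound over all tests.

\section{The Problem}
\label{sec:problem}
We begin with an attack on the running example of \cite{athena}.

\begin{example}[\Minerva with an adaptive second round]
Let $\alpha=0.1$, $p=0.75$ and $n_1=5$. Since $1.5^5<10$, the audit cannot stop in the first round. Its second-round threshold is therefore that of a single round of size $n_2$. Choose $n_2$ from the number $k_1$ of winner ballots in the first round.
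\begin{itemize}
\item If $k_1=5$, take $n_2=6$. Six winner ballots pass, as $1.5^6>10$. In a tie this has conditional probability $1/2$.
\item If $k_1=4$, take $n_2=17$. Twelve winner ballots pass, with tail ratio about $0.7653/0.0717>10$. In a tie, at least eight of the twelve new ballots are for the winner with probability $794/4096$.
\item Otherwise take $n_2$ very large. By the central limit theorem, the conditional risk approaches $0.1$.
\end{itemize}
Hence
\[ \rho_2(\Minerva)\ \ge\ \frac1{32}\cdot\frac12+\frac5{32}\cdot\frac{794}{4096}+\frac{26}{32}\cdot0.1\ >\ 0.127. \]
\end{example}

Each of these three schedules has risk at most $0.1$. They spend that risk on different samples, and the strategy sends each sample to a schedule that favors it. The example does not tell us how far the risk can be pushed with more rounds, or whether another rule could avoid the problem at no cost.

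\section{The \Themis Audit}
\label{sec:themis}
For $0<a<1$, let $s_n$ be the largest possible value $s$ of $S_n$ with $P_0(S_n\ge s)\ge a$.

\begin{definition}[\Themis]
The $(a,N_0,N_1)$-\Themis audit stops at the end of a round with cumulative size $n$ if $N_0\le n\le N_1$ and $S_n\ge s_n$. We allow $N_1=\infty$.
\end{definition}

The name is only for reference: this is a repeated significance test at a constant nominal level, as in Pocock \cite{pocock}. The most powerful level-$a$ test rejects only when $S_n\ge s_n$. So \Themis is $(a,J)$-efficient on $[N_0,N_1]$ for every $J$ and every positive margin. It remains to determine its risk.

For finite $N_1$ and $J$, the risk can be computed exactly. Let $G_0(n,s)$ be $1$ if \Themis stops at size $n$ with lead $s$, and $0$ otherwise. Put
\[ G_j(n,s)=\max\Big\{G_0(n,s),\ \max_{1\le m\le N_1-n}E_0\,G_{j-1}(n+m,\,s+S_m)\Big\}. \]
Backward induction gives $\rho_J=G_J(0,0)$, and one can search for an $a$ with $\rho_J\le\alpha$. A full hand count may follow round $J$. Alternatively, one can give half the risk limit to \Themis in the first $J$ rounds and half to {\em end-of-round} \Bravo in all rounds. The combination is strategy-proof with no limit on the number of rounds.

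\section{Risk and Efficiency with Adaptive Round Sizes}
\label{sec:theorems}

\subsection{An outline of the proofs}
Under the alternative, $\log\sigma$ is a random walk with positive drift. A sample that stops the audit contributes $1/\sigma$ times its probability to the risk. Thus a strategy produces a large risk by ending a round with the walk only just above the threshold.

A round that is expected to cover a distance $D$ misses its target by about $\sqrt D$. After $j$ rounds the error is about $D^{2^{-j}}$, so the chance of landing within a constant of the threshold is about $D^{-2^{-j}}$. We prove that no strategy does better, with a constant independent of $j$. Averaging over margins then bounds the risk of \Themis.

An arbitrary audit need not have a threshold, and it could refuse to stop on the samples at which a given strategy aims. For the lower bound we therefore randomize the round sizes. Each schedule in a large family then has positive probability for every sample. An efficient audit cannot refuse most samples near the Neyman--Pearson threshold unless it accepts others that carry more risk. Summing over the family gives the bound.

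Finally, \Minerva spends risk only as fast as it accumulates stopping probability. Short rounds and late rounds receive little risk, and early rounds have high thresholds. The dominant contribution comes from the single round that passes beyond the typical stopping size of \Bravo.

\subsection{Notation}
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Throughout, $a$ and $\alpha$ are below a sufficiently small absolute constant. We put $L=\log(1/a)$ and define the {\em width} of the range $[N_0,N_1]$ by
\[ W=\max\Big\{\sqrt L,\ L\cdot\min\Big(1,\frac{N_1-N_0}{N_0}\Big)\Big\}. \]
The information per ballot is
\[ I(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta). \]
For $J=\infty$ we read $2^{1-J}$ as $0$.

\subsection{The least risk of an efficient audit}
\begin{theorem}
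\label{thm:upper}
If $N_0\ge5L$, the $(a,N_0,N_1)$-\Themis audit satisfies
\[ \rho_J\ \le\ C_J\,a\,W^{1-2^{1-J}} \]
for every finite $J$, where $C_J$ depends only on $J$. If $N_1\le2N_0$, the bound holds with one absolute constant for all $J\le\infty$.
\end{theorem}

For the converse we start the range at $L/I(\mu)$, where $\beta_a(n,\mu)$ is about one half.

\begin{theorem}
\label{thm:lower}
Let $0<\mu\le1/2$, $N_0=\lceil L/I(\mu)\rceil$, $N_1\ge N_0(1+L^{-1/2})$ and $J\le\infty$. Every audit that is $(a,J)$-efficient at margin $\mu$ on $[N_0,N_1]$ satisfies
\[ \rho_J\ \ge\ c\,a\,W^{1-2^{1-J}}. \]
\end{theorem}

Taking $N_1=\infty$ in both theorems gives the main result.

\begin{corollary}
Fix a finite $J$ and let $0<\mu\le1/2$. Among audits that are $(a,J)$-efficient at margin $\mu$ for all sizes $n\ge L/I(\mu)$, the least adaptive risk $\rho_J$ is
\[ \Theta\big(a\,(\log1/a)^{1-2^{1-J}}\big), \]
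with constants depending only on $J$. The $(a,5L,\infty)$-\Themis audit attains this order for all these margins simultaneously.
\end{corollary}

The logarithmic factor is due to adaptivity. On a pre-determined schedule of $J$ rounds, \Themis has risk at most $CJa$, by Lemma \ref{lem:threshold}(b) and the union bound.

To compare with \Bravo, take $N_0$ as in Theorem \ref{thm:lower} and $N_1=\lceil N_0(1+B/\sqrt L)\rceil$ for a fixed $B\ge1$. On this range $\beta_a(n,\mu)$ rises from about one half to a constant that can be made close to one by the choice of $B$. Here $W$ has order $\sqrt L$. By the two theorems, the best $a$ compatible with $\rho_J\le\alpha$ has order $\alpha L^{2^{-J}-1/2}$. By Lemma \ref{lem:threshold}(c), \Themis then stops when $\sigma$ reaches a value of order
\[ \frac{1}{\alpha\,(\log1/\alpha)^{2^{-J}}}, \]
where \Bravo requires $1/\alpha$. The saving in $\log\sigma$ is $2^{-J}\log\log(1/\alpha)+O(1)$. Each further adaptive round halves its leading term.

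\subsection{The adaptive risk of \Minerva and \Athena}
\begin{theorem}
\label{thm:impossible}
Let $0<\mu\le1/2$. Suppose that, under $P_\mu$ and on every pre-determined schedule, an audit $\mathcal A$ is at least as likely to stop by round two as \Minerva with risk limit $\alpha$. Then
\[ \rho_2(\mathcal A)\ \ge\ c\,\alpha\sqrt{\log(1/\alpha)}. \]
The same holds with \Athena ($\delta\ge1$) in place of \Minerva.
\end{theorem}

For small $\alpha$, therefore, every strategy-proof audit with risk limit $\alpha$ is less efficient than \Minerva on some two-round schedule. This includes \Providence.

\begin{theorem}
\label{thm:minerva}
Let $0<\mu\le1/2$ and $2\le J\le\infty$. Both \Minerva and \Athena ($\delta\ge1$) satisfy
\[ \rho_J\ \asymp\ \alpha\sqrt{\log(1/\alpha)}. \]
As $\alpha\to0$ and $\mu\to0$, at any relative rate and uniformly in $J$,
\[ \rho_J(\Minerva)=\Big(\frac{\sqrt\pi}{2}+o(1)\Big)\,\alpha\sqrt{\log(1/\alpha)}. \]
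\end{theorem}

In particular, \Minerva run with nominal limit $c\alpha/\sqrt{\log(1/\alpha)}$ is a strategy-proof audit with risk limit $\alpha$.

\section{Conclusion}
\label{sec:conc}
An audit that must be efficient on every schedule pays for adaptive round sizes. With $J$ rounds its risk is multiplied by a factor of order $(\log1/a)^{1-2^{1-J}}$, and a repeated binomial test pays no more than this. \Minerva exceeds its nominal risk limit under adaptive round sizes, but only by the order that its efficiency forces on any audit.

The theorems give orders of growth for small risk limits. They do not rank audits at a particular value such as $\alpha=0.1$, where the recursion of Section \ref{sec:themis} should be used. The optimal leading constants in Theorems \ref{thm:upper} and \ref{thm:lower} remain open, as does the corresponding problem for sampling without replacement.

\begin{thebibliography}{99}
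\bibitem{bartroff} J. Bartroff. Optimal multistage sampling in a boundary-crossing problem. {\em Sequential Analysis} 25, 2006. arXiv:1105.2322.
\bibitem{providence} O. Broadrick, P. L. Vora and F. Zag\'orski. \Providence: a flexible round-by-round risk-limiting audit. {\em USENIX Security}, 2023. arXiv:2210.08717.
\bibitem{fr} L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076.
\bibitem{kvm} N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
\bibitem{ld} K. K. G. Lan and D. L. DeMets. Discrete sequential boundaries for clinical trials. {\em Biometrika} 70, 1983.
\bibitem{bravo} M. Lindeman, P. B. Stark and V. S. Yates. BRAVO: ballot-polling risk-limiting audits to verify outcomes. {\em EVT/WOTE}, 2012.
\bibitem{ms} H.-H. M\"uller and H. Sch\"afer. A general statistical principle for changing a design any time during the course of a trial. {\em Statistics in Medicine} 23, 2004.
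\bibitem{pocock} S. J. Pocock. Group sequential methods in the design and analysis of clinical trials. {\em Biometrika} 64, 1977.
\bibitem{pfw} M. A. Proschan, D. A. Follmann and M. A. Waclawiw. Effects of assumption violations on type I error rate in group sequential monitoring. {\em Biometrics} 48, 1992.
\bibitem{ph} M. A. Proschan and S. A. Hunsberger. Designed extension of studies based on conditional power. {\em Biometrics} 51, 1995.
\bibitem{siegmund} D. Siegmund. {\em Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.
\bibitem{athena} F. Zag\'orski, G. McClearn, S. Morin, N. McBurnett and P. L. Vora. The \Athena class of risk-limiting ballot polling audits. arXiv:2008.02315.
\bibitem{zs} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. {\em Theory of Probability and Its Applications} 57, 2013.
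\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Preliminaries}
Let $\lambda_\theta=\operatorname{artanh}\theta=I'(\theta)$. The log-likelihood ratio of $P_\theta$ to $P_0$ is
\begin{equation}
\label{eq:llr}
X_n^\theta=\lambda_\theta S_n-n\log\cosh\lambda_\theta=nI(\theta)+\lambda_\theta(S_n-n\theta).
\end{equation}
The series $I(\theta)=\sum_{i\ge1}\theta^{2i}/(2i(2i-1))$ shows that $I(\theta)/\theta^2$ increases on $(0,1]$ and lies in $[1/2,1]$. Also $\theta\le\lambda_\theta\le1.21\,\theta$ for $0\le\theta\le2/3$. For $\theta\le1/2$ we have $\lambda_\theta\le1.1\,\theta$, $I(\theta)\le0.53\,\theta^2$ and $\lambda_\theta^2\le3I(\theta)$.

Below, $s$ is a possible value of $S_n$. Consecutive binomial probabilities satisfy
\begin{equation}
\label{eq:ratio}
\frac{P_\theta(S_n=s+2)}{P_\theta(S_n=s)}=\frac{(n-s)(1+\theta)}{(n+s+2)(1-\theta)}.
\end{equation}
We use two standard consequences of Stirling's formula and (\ref{eq:ratio}). For $0\le\theta\le2/3$,
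\begin{equation}
\label{eq:local}
P_\theta(S_n=s)\le Cn^{-1/2}e^{-c(s-n\theta)^2/n}.
\end{equation}
For $\sqrt n\le s\le3n/4$,
\begin{equation}
\label{eq:tail}
P_0(S_n=s)\asymp n^{-1/2}e^{-nI(s/n)},\qquad P_0(S_n\ge s)\asymp\frac ns\,P_0(S_n=s).
\end{equation}
Put $\Lambda=L-\frac12\log L$, so that $e^{-\Lambda}=a\sqrt L$, and put $\theta_n=s_n/n$.

\begin{lemma}
\label{lem:threshold}
Let $n\ge5L$.
\begin{enumerate}
\item[(a)] $nI(\theta_n)\le L$ and $nI(\theta_n)=\Lambda+O(1)$.
\item[(b)] $P_0(S_n=s_n)\asymp a\theta_n$ and $P_0(S_n\ge s_n)\le a(1+C\theta_n)$.
\item[(c)] Fix $B$ and let $L$ be large. If $\theta>0$ and $|nI(\theta)-\Lambda|\le B\sqrt L$, then $\theta\le2/3$ and the value of $X_n^\theta$ at $S_n=s_n$ is $\Lambda+O_B(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $a$ is small, $s_n\ge\sqrt n$. Chernoff's bound gives $a\le e^{-nI(\theta_n)}$. Hence $I(\theta_n)\le L/n\le1/5$ and $\theta_n<0.62$. The tails at $s_n$ and $s_n+2$ lie on either side of $a$, and they are comparable by (\ref{eq:tail}). Thus $a\asymp e^{-nI(\theta_n)}/\sqrt{nI(\theta_n)}$, which gives (a). Part (b) follows from (\ref{eq:tail}) and $P_0(S_n>s_n)<a$.

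In (c), $I(\theta)\le1/5+o(1)<I(2/3)$. Both $\theta$ and $\theta_n$ have order $\sqrt{L/n}$, and $|I(\theta)-I(\theta_n)|=O_B(\sqrt L/n)$. Hence $|\theta-\theta_n|=O_B(n^{-1/2})$. By (\ref{eq:llr}) and Taylor's theorem, the value in question is
\[ nI(\theta)+nI'(\theta)(\theta_n-\theta)=nI(\theta_n)+O_B(1).\qedhere \]
\end{proof}

Let $\nu$ be the measure $d\theta/\theta$ on $(0,2/3]$. On this interval $2\le\theta I'(\theta)/I(\theta)\le3$. So an interval on which $I$ grows by a factor $x$ has measure between $\frac13\log x$ and $\frac12\log x$.

\begin{lemma}
\label{lem:integral}
If $m\ge0$, $b\ge L/2$, $0\le\gamma\le1/2$ and $\nu(\Theta)\le w\le3$, then
\[ \int_\Theta(1+|mI(\theta)-b|)^{-\gamma}\,d\nu\le Cw(wL)^{-\gamma}. \]
\end{lemma}
\begin{proof}
The part of $\Theta$ where $|mI(\theta)-b|>wL/12$ contributes at most $Cw(wL)^{-\gamma}$. For $r\le L/4$, the set where $|mI(\theta)-b|\le r$ has measure at most $Cr/L$. So the remaining part contributes at most $(C/L)\int_0^{wL}r^{-\gamma}\,dr\le Cw(wL)^{-\gamma}$.
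\end{proof}

The next lemma limits how accurately a strategy can aim.

\begin{lemma}
\label{lem:landing}
Fix $0<\theta\le2/3$. Suppose that $n$ ballots have been drawn and that a strategy draws $j\ge1$ further rounds, possibly empty, ending at size $T$. Let the first of these rounds contain $m$ ballots, and put
\[ D=|X_n^\theta-\Lambda|,\qquad \xi=|X_n^\theta+mI(\theta)-\Lambda|,\qquad h=1+\xi+\sqrt{mI(\theta)}. \]
Then $h\ge\sqrt{1+D}$ and, conditionally on the first $n$ ballots and on $m$,
\[ E_\theta\,e^{-|X_T^\theta-\Lambda|}\le C\,h^{-2^{1-j}}, \]
where $C$ does not depend on $j$.
\end{lemma}
\begin{proof}
Let $v=\sqrt{mI(\theta)}$. Then $1+D\le1+\xi+v^2\le h^2$. Let $D'=|X^\theta_{n+m}-\Lambda|$. We claim that
\begin{equation}
\label{eq:small}
P_\theta(D'\le r)\le C(1+r)/h\qquad(r\ge0).
\end{equation}
We may assume $1+r\le h/8$, so that $\max(v,\xi)\ge h/3$. The values of $X^\theta_{n+m}$ are spaced $2\lambda_\theta$ apart, so at most $(1+r)/\lambda_\theta$ of them have $D'\le r$.

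If $v\ge\xi$, then (\ref{eq:local}) bounds their total probability by $C(1+r)/v$, and (\ref{eq:small}) follows. If $v<\xi$, then $r\le\xi/2$, so each of these values is at least $\xi/2$ from the mean. This is impossible for $m=0$. For $m>0$, (\ref{eq:local}) gives the bound $C(1+r)v^{-1}e^{-c\xi^2/v^2}\le C(1+r)/\xi$. This proves (\ref{eq:small}).

Integrating (\ref{eq:small}), we find $A\ge1$ with
\[ E_\theta\,e^{-D'}\le Ah^{-1},\qquad E_\theta(1+D')^{-1/2}\le Ah^{-1/2}. \]
The first inequality is the case $j=1$, with constant $A_1=A$. Suppose the lemma holds for $j$ rounds with constant $A_j$. Applying it after the first of $j+1$ rounds, and then using Jensen's inequality, gives the bound
\[ A_j\,E_\theta(1+D')^{-2^{-j}}\le A_j\,(Ah^{-1/2})^{2^{1-j}}=A_jA^{2^{1-j}}h^{-2^{-j}}. \]
So we may take $A_{j+1}=A_jA^{2^{1-j}}$, and all these constants are at most $A^3$.
\end{proof}

For two rounds we also need a sharp estimate. It follows the argument of \cite{ph}.

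\begin{lemma}
\label{lem:circle}
Let $N\ge5L$, let $v\ge1$ be fixed, and let $T\ge v$ be determined by the first $v$ ballots. As $a\to0$, uniformly in $N$, $v$ and $T$,
\[ P_0(T\ge N,\ S_T\ge s_T)\le\Big(\frac{\sqrt\pi}2+o(1)\Big)e^{C\sqrt{L/N}}\,a\sqrt L. \]
\end{lemma}
\begin{proof}
Let $\bar\Phi$ be the standard normal upper tail. Put $r_n(s)=\sqrt{2nI(s_+/n)}$ and $r_0=0$. Zubkov and Serov \cite{zs} prove that, for possible values $0<s<n$,
\begin{equation}
\label{eq:zs}
P_0(S_n\ge s+2)\le\bar\Phi(r_n(s))\le P_0(S_n\ge s).
\end{equation}
Let $Z_1=r_v(S_v-2)$ and $Z_2=r_{T-v}(S_T-S_v-2)$. By the left inequality, $Z_1$ is stochastically at most the positive part of a standard normal variable. So is $Z_2$, conditionally on the first $v$ ballots. Convexity of $I$ gives $r_T(S_T-4)^2\le Z_1^2+Z_2^2$.

On the event in the lemma, the right inequality in (\ref{eq:zs}) gives $r_T(s_T+2)>z_a$. Since $\theta_T\le\sqrt{2L/N}$ and $\theta_T<0.62$, it follows that
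\[ Z_1^2+Z_2^2\ge r_T(s_T-4)^2\ge z_a^2-C\sqrt{L/N}=:z^2. \]
For independent standard normal variables $g_1,g_2$, splitting into quadrants gives
\[ P\big((g_1)_+^2+(g_2)_+^2\ge z^2\big)=\bar\Phi(z)+\tfrac14e^{-z^2/2}=(\tfrac14+o(1))e^{-z^2/2}. \]
Finally, $e^{-z_a^2/2}\sim\sqrt{2\pi}\,z_aa\sim2\sqrt{\pi L}\,a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
The case $J=1$ is Lemma \ref{lem:threshold}(b). Let $J\ge2$ and $\eps=2^{1-J}$. By conditioning on its coin flips, we may take the strategy to be deterministic. Let $F$ be the event that the audit stops within $J$ rounds, and let $T$ be the final sample size. For finite $J$, append empty rounds after a stop, so that $T=n_J$.

\paragraph{Change of measure.}
For $n\ge5L$, let $\Theta_n=\{\theta>0:|nI(\theta)-\Lambda|\le\sqrt L\}$. Then $\nu(\Theta_n)\ge c/\sqrt L$. On $F$, Lemma \ref{lem:threshold}(c) gives $X_T^\theta\ge\Lambda-C$ for all $\theta\in\Theta_T$. Hence
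\[ e^{-X_T^\theta}\le Ca\sqrt L\,e^{-|X_T^\theta-\Lambda|}. \]
Average the identity $P_0(F,\,T=n)=E_\theta[e^{-X_n^\theta};F,\,T=n]$ over $\Theta_n$, and sum over $n$. This gives
\begin{equation}
\label{eq:Q}
P_0(F)\le CaL\,Q,\qquad Q=\int E_\theta\big[e^{-|X_T^\theta-\Lambda|};\ F,\ \theta\in\Theta_T\big]\,d\nu(\theta).
\end{equation}

\paragraph{The case $N_1\le2N_0$.}
The integrand vanishes unless $(\Lambda-\sqrt L)/N_1\le I(\theta)\le(\Lambda+\sqrt L)/N_0$. This set has measure at most $2W/L$, which settles $J=\infty$. For finite $J$, Lemma \ref{lem:landing} with $n=0$ bounds the integrand by
\begin{equation}
\label{eq:first}
C(1+|n_1I(\theta)-\Lambda|)^{-\eps}.
\end{equation}
Lemma \ref{lem:integral} now gives $Q\le CW^{1-\eps}/L$, as required.

\paragraph{The case $N_1>2N_0$.}
Here $W=L$. Lemma \ref{lem:circle} settles $J=2$. Let $J\ge3$ and $\gamma=2\eps\le1/2$. We must show that $Q\le C_JL^{-\eps}$. Note that $\theta\in\Theta_T$ implies $n_iI(\theta)\le2L$ for every $i$. We split the integral into three parts.

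\medskip\noindent
{\em Margins with $n_1I(\theta)\ge L/100$.} Those that contribute have total measure at most $\frac12\log200<3$. By (\ref{eq:first}) and Lemma \ref{lem:integral}, they contribute at most $CL^{-\eps}$.

\medskip\noindent
{\em Margins with $n_1\theta^2<1$.} If $\theta\in\Theta_T$, some round $i\in\{2,\ldots,J\}$ satisfies
\begin{equation}
\label{eq:entry}
n_{i-1}\theta^2<1\le n_i\theta^2\le4L.
\end{equation}
This event is determined by the first $i-1$ rounds. Put $x=|S_{n_{i-1}}|/\sqrt{n_{i-1}}$. On (\ref{eq:entry}), equation (\ref{eq:llr}) gives
\[ X^\theta_{n_{i-1}}\le2x,\qquad |X^\theta_{n_{i-1}}-n_{i-1}I(\theta)|\le2(1+x). \]
At most $J-1$ rounds remain. So Lemma \ref{lem:landing} bounds the conditional expectation of $e^{-|X_T^\theta-\Lambda|}$ by $C(1+x)(1+|n_iI(\theta)-\Lambda|)^{-\gamma}$. Changing measure to $P_0$ on the first $i-1$ rounds, we find that round $i$ contributes at most
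\[ C\,E_0\Big[e^{3x}\int_{1\le n_i\theta^2\le4L}(1+|n_iI(\theta)-\Lambda|)^{-\gamma}\,d\nu\Big]\le CL^{-\gamma}(\log L)\,E_0e^{3x}. \]
Here we applied Lemma \ref{lem:integral} to $O(\log L)$ sets of measure at most one.

Now $x$ is at most the sum of $|S_{n_l}-S_{n_{l-1}}|/\sqrt{n_l-n_{l-1}}$ over the nonempty rounds $l<i$, where $n_0=0$. Each term is conditionally sub-Gaussian, so $E_0e^{3x}\le C^J$. The total contribution is at most $JC^JL^{-2\eps}\log L\le C_JL^{-\eps}$.

\medskip\noindent
{\em Margins with $n_1\theta^2\ge1$ and $n_1I(\theta)<L/100$.} These form an interval of measure $O(\log L)$, on which $\theta\sqrt{n_1}\le\sqrt{L/50}$. Let $H$ be the event $|S_{n_1}|\le\sqrt{n_1L}$. By Hoeffding's inequality $P_\theta(H^c)\le2e^{-L/4}$, so $H^c$ contributes $O(1/L)$. On $H$ we have $|X^\theta_{n_1}|\le L/4$.

Divide the interval into cells by the conditions $l\le\theta\sqrt{n_1}<l+1$, for integers $1\le l\le\sqrt L$. Cell $l$ has measure at most $1/l$. Let $\theta'$ and $\theta''$ be its endpoints. Across the cell, $\lambda_\theta$ varies by at most $2/\sqrt{n_1}$. As a function of $\lambda_\theta$, the quantity $X^\theta_{n_1}$ has derivative $S_{n_1}-n_1\theta$ and second derivative at least $-n_1$. Hence, on $H$ and throughout the cell,
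\[ |X^\theta_{n_1}-X^{\theta'}_{n_1}|\le C\sqrt L,\qquad e^{X^\theta_{n_1}}\le e^{1/2}\big(e^{X^{\theta'}_{n_1}}+e^{X^{\theta''}_{n_1}}\big). \]

Apply Lemma \ref{lem:landing} after the first round, with $m=n_2-n_1$ and $j=J-1$. On $H$ we have $D\ge L/2$, so $h\ge c(\sqrt L+\xi)$. Therefore
\[ h\ge c\,(1+|mI(\theta)-b|),\qquad\text{where } b=\Lambda-X^{\theta'}_{n_1}\ge L/2. \]
Neither $m$ nor $b$ depends on $\theta$ within the cell. By a change of measure and Lemma \ref{lem:integral}, the cell contributes at most
\[ C\,E_0\big[e^{X^{\theta'}_{n_1}}+e^{X^{\theta''}_{n_1}}\big]\,l^{-1}(L/l)^{-\gamma}=2C\,l^{\gamma-1}L^{-\gamma}. \]
The sum over $l\le\sqrt L$ is at most $C\gamma^{-1}L^{-\gamma/2}=C_JL^{-\eps}$. With (\ref{eq:Q}), this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
For $J=1$, the Neyman--Pearson lemma gives $\rho_1\ge a$. Let $J\ge2$. We may take $N_1$ to be an integer with $N_1\le2N_0$, since this changes $W$ by a factor $1+o(1)$ at most. We may also assume $2^J\le\log W$. Indeed, for larger $J$ we can use just $J_0=\lfloor\log_2\log W\rfloor$ rounds, and $W^{2^{1-J_0}}\le e^4$.

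After these reductions, we use (\ref{eq:efficient}) only for $j=J$ and for schedules with
\begin{equation}
\label{eq:used}
n_1=N_0,\qquad (N_0+N_1)/2\le n_J\le N_1.
\end{equation}
Let $u=1/I(\mu)\asymp\mu^{-2}$, so that $N_1-N_0=(1+o(1))Wu$. For $N_0\le n\le N_1$, Lemma \ref{lem:threshold}(a) gives $(\frac12-o(1))I(\mu)\le I(\theta_n)\le I(\mu)$. Hence
\begin{equation}
\label{eq:thetarange}
0.7\mu\le\theta_n\le\mu.
\end{equation}

\paragraph{The strategy.}
Let $A$ be a large absolute constant. For $1\le j\le J$, put
\[ M_j=A\,2^{J-j},\qquad b_j=M_j^5\,W^{2^{1-j}}u,\qquad d_j=M_jb_j\ \ (j<J),\qquad d_J=0. \]
Let $\pi_j$ be the distribution on the integers with $\pi_j(g)$ proportional to $e^{-|g-d_j|/b_j}$.

The strategy starts with $n_1=N_0$. After round $j<J$, it lets $\hat\theta_j$ be the point of $[\mu/2,\mu]$ nearest to $S_{n_j}/n_j$, and computes
\[ T_j=\lfloor\Lambda/I(\hat\theta_j)\rfloor. \]
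This estimates the size at which the sample margin will meet the threshold. The strategy then draws $g_{j+1}$ independently from $\pi_{j+1}$ and proposes $n_{j+1}=T_j-g_{j+1}$. If a proposal does not exceed $n_j$, it continues arbitrarily, and we do not count that outcome.

Let $\mathcal N$ be the set of sequences $\mathbf n=(n_1,\ldots,n_J)$ that satisfy (\ref{eq:used}) and
\[ d_j/2\le n_J-n_j\le3d_j/2\qquad(2\le j<J). \]
These sequences are increasing, because $d_{j+1}\le d_j/64$ and $d_2\le(A\log W)^6\sqrt W\,u=o(Wu)$. They also satisfy $n_J-n_1\le d_1$.

Fix $\mathbf n\in\mathcal N$ and write $n=n_J$. Given the first $n$ ballots, let $\phi_{\mathbf n}\in[0,1]$ be the probability that the audit stops by round $J$ on schedule $\mathbf n$. We let the strategy go on proposing sizes even after a stop. Given the ballots, it proposes $\mathbf n$ with probability
\[ \prod_{j<J}\pi_{j+1}(T_j-n_{j+1})\ \ge\ w_{\mathbf n}\,e^{-Y_{\mathbf n}}, \]
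where
\[ w_{\mathbf n}=\prod_{j=2}^J\pi_j(n-n_j),\qquad Y_{\mathbf n}=\sum_{j<J}\frac{|T_j-n|}{b_{j+1}}. \]
Therefore
\begin{equation}
\label{eq:sum}
\rho_J\ge\sum_{\mathbf n\in\mathcal N}w_{\mathbf n}\,E_0[\phi_{\mathbf n}e^{-Y_{\mathbf n}}].
\end{equation}
For $2\le j<J$, the distribution $\pi_j$ gives $[d_j/2,3d_j/2]$ probability at least $1-Ce^{-M_j/2}$. The product of these probabilities is at least $1/2$ when $A$ is large. There are at least $cWu$ choices of $n$, and $\pi_J(0)\ge c/b_J$. Thus
\[ \sum_{\mathbf n\in\mathcal N}w_{\mathbf n}\ge cWu/b_J=cA^{-5}W^{1-2^{1-J}}. \]
It remains to prove that $E_0[\phi_{\mathbf n}e^{-Y_{\mathbf n}}]\ge ca$ for each $\mathbf n\in\mathcal N$. We drop the subscript $\mathbf n$.

\paragraph{The errors of the estimates.}
Put $V=\mu(S_n-s_n)$. The function $\Lambda/I(\theta)$ has Lipschitz constant at most $CN_0/\mu$ on $[\mu/2,\mu]$, and it equals $n+O(u)$ at $\theta_n$. By (\ref{eq:thetarange}),
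\[ |T_j-n|\le C\Big(u+u|V|+\frac1\mu\Big|S_{n_j}-\frac{n_j}nS_n\Big|\Big). \]
Given $S_n$, the ballots are in uniformly random order under both hypotheses. So $S_{n_j}$ has conditional mean $n_jS_n/n$ and conditional variance at most $n-n_j\le3d_j/2$. Our choice of scales gives
\[ u/b_{j+1}\le M_{j+1}^{-5},\qquad \sqrt{d_ju}/b_{j+1}=8M_{j+1}^{-2}. \]
Both sum to $O(A^{-2})$ over $j$. By Minkowski's inequality, we can therefore fix $A$ so that
\begin{equation}
\label{eq:Y}
Y\le Y':=1+|V|/4+Z,\qquad\text{where } Z\ge0 \text{ and } E[Z^2\mid S_n]\le1.
\end{equation}

\paragraph{The use of efficiency.}
Let $f=P_\mu(S_n=s_n)$, and let $x_*$ be the value of $X_n^\mu$ at $S_n=s_n$. For a constant $r\ge5$, let $H=\{V+Y'\le r\}$. We have $X_n^\mu=x_*+(\lambda_\mu/\mu)V$ with $1\le\lambda_\mu/\mu\le1.1$. So $X_n^\mu+Y\le x_*+1.1r$ on $H$, and
\begin{equation}
\label{eq:H}
E_0[\phi e^{-Y}]=E_\mu[\phi e^{-X_n^\mu-Y}]\ge e^{-x_*-1.1r}E_\mu[\phi;H].
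\end{equation}
The test that rejects when $V>0$ has size less than $a$. Efficiency thus gives $E_\mu\phi\ge P_\mu(V>0)$, and hence
\begin{equation}
\label{eq:difference}
E_\mu[\phi;H]\ge P_\mu(V>0)-P_\mu(H^c)=P_\mu(V>0,\,H)-P_\mu(V\le0,\,H^c).
\end{equation}

There are $\lfloor1/(2\mu)\rfloor\ge1/(4\mu)$ values of $S_n$ with $0<V\le1$. Since $s_n\le\mu n$, the ratio (\ref{eq:ratio}) is at least $1-C/(\mu n)$ from $s_n$ up to these values. As $\mu^2n\ge L$, each of them has probability at least $f/2$. Given any of them, $Z\le2$ with probability at least $3/4$, and then $H$ holds. So the first term on the right of (\ref{eq:difference}) is at least $3f/(32\mu)$.

By (\ref{eq:ratio}), each value $V=-2\mu i$ with $i\ge0$ has probability at most $f$. At that value, $H^c$ requires $Z>r-1+3\mu i/2$. By (\ref{eq:Y}), the second term is at most
\[ f\sum_{i\ge0}(r-1+3\mu i/2)^{-2}\le\frac{Cf}{\mu r}. \]
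Fix $r$ so large that the difference is at least $f/(16\mu)$. Then (\ref{eq:H}), Lemma \ref{lem:threshold}(b) and (\ref{eq:thetarange}) give
\[ E_0[\phi e^{-Y}]\ge c\,e^{-x_*}f/\mu=c\,P_0(S_n=s_n)/\mu\ge ca. \]
Substituting in (\ref{eq:sum}) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:impossible}}
Take $a=c_0\alpha$ for a small constant $c_0$, with $N_0=\lceil L/I(\mu)\rceil$ and $N_1=2N_0$. Consider a schedule $(N_0,n)$ with $1.5N_0\le n\le2N_0$.

The first round of \Minerva has risk at most $\alpha$. Its stopping probability under $P_\mu$ is therefore at most
\[ P_\mu\big(X^\mu_{N_0}\ge\log(1/\alpha)-3\big)+e^{-3}. \]
The variable $X^\mu_{N_0}$ has mean $\log(1/\alpha)+O(1)$ and variance of order $L$. By the Berry--Esseen theorem, the bound is at most $0.6$ for small $\alpha$.

Next, $I(\theta_n)\le\frac23I(\mu)$, so $\theta_n\le0.85\mu$ and $P_\mu(S_n<s_n)=o(1)$. Thus the second-round tail ratio at lead $s_n$ has numerator at least $1/4$. Its denominator is at most $Ca$ by Lemma \ref{lem:threshold}(b). If $c_0\le1/(4C)$, \Minerva stops by round two whenever $S_n\ge s_n$.

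The same argument applies to \Athena. Its extra condition holds when $S_n\ge s_n$, because (\ref{eq:llr}) and (\ref{eq:thetarange}) give $X_n^\mu\ge n\lambda_\mu(\theta_n-\lambda_\mu/2)\ge0$.

Hence $\mathcal A$ satisfies (\ref{eq:efficient}) on all the schedules (\ref{eq:used}) with $J=2$. The proof of Theorem \ref{thm:lower} gives $\rho_2(\mathcal A)\ge ca\sqrt L$. \qed

\subsection{Proof of Theorem \ref{thm:minerva}}
Theorem \ref{thm:impossible} gives the lower bound on the order. We prove the upper bound and then the sharp lower bound. In this subsection $L=\log(1/\alpha)$, $I=I(\mu)$, $\lambda=\lambda_\mu$ and $X=X^\mu$.

The first step removes the dependence of a threshold on all but the last two sample sizes.

\begin{lemma}
\label{lem:level}
Fix a schedule for \Minerva or \Athena. Consider a round from size $m\ge0$ to size $n$ in which the audit can stop. Let $\kappa$ be its threshold on the lead, and let $q=P_0(S_n\ge\kappa)$. Then
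\begin{align}
q&\le\alpha P_\mu(S_n\ge\kappa),\label{eq:level1}\\
q&\le\alpha P_\mu(X_m<L,\ S_n\ge\kappa)+P_0(X_m\ge L).\label{eq:level2}
\end{align}
\end{lemma}
\begin{proof}
Let $U$ be the event that the audit has not stopped earlier. Let $F$ be either the sure event or $\{X_m<L\}$. By the facts quoted in Section \ref{sec:related}, $U\subseteq F$, and $U$ is defined by upper bounds on earlier leads.

The function $P(U\mid S_m=x)$ does not depend on the margin. It is nonincreasing in $x$, since changing a uniformly chosen loser ballot to a winner ballot preserves uniform order and lowers no lead. The law of $S_m$ given $S_n=y$ increases with $y$ in likelihood ratio order, by log-concavity of the binomial coefficients. Conditioning on $F$ preserves that order. Hence $g(y)=P(U\mid F,\,S_n=y)$ is nonincreasing.

The stopping condition at $\kappa$ says that
\[ E_\mu\big[(e^{L-X_n}-1)\,g(S_n)\ \big|\ F,\ S_n\ge\kappa\big]\le0. \]
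Both factors are nonincreasing in $S_n$, so their covariance is nonnegative. The second has positive mean, so the first has mean at most zero. That is,
\[ P_0(F,\ S_n\ge\kappa)\le\alpha P_\mu(F,\ S_n\ge\kappa). \]
The two choices of $F$ give the two inequalities.
\end{proof}

If $q\le a$, then $\kappa\ge s_n$, where $s_n$ is the threshold for level $a$. This lets us bound stops in such rounds by Theorem \ref{thm:upper} and Lemma \ref{lem:circle}. By (\ref{eq:level1}), we may always take $a=\alpha$.

\paragraph{The upper bound.}
Fix an integer $B\ge4$ and let $\alpha\to0$. Constants $C$ do not depend on $B$, and all estimates are uniform in $\mu$ and in the strategy, which we take to be deterministic. For real $y$, put $v_y=\lceil(L+y\sqrt L)/I\rceil$. Since $1/I>7$, the condition $N_0\ge5\log(1/a)$ holds in every application below. We classify a stop by the round $(m,n]$ in which it occurs.

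\medskip\noindent
{\em 1. Early rounds: $n<v_{-B}$.} Let $x$ be the value of $X_n$ at the threshold. Inequality (\ref{eq:level1}) says that $E_\mu[e^{-X_n}\mid X_n\ge x]\le\alpha$. In particular, $X_n$ has a possible value that is at least $L$. Let $x'$ be its least possible value with $x'\ge\max(x,L-\log L)$. Then also $E_\mu[e^{-X_n}\mid X_n\ge x']\le\alpha$.

We have $nI\le L-B\sqrt L$. So any lead $s$ with $X_n\ge x'$ satisfies $s-\mu n\ge B\sqrt L/(2\lambda)$. At such a lead, the ratio (\ref{eq:ratio}) is at most
\[ 1-\frac{s-\mu n}{n}\le1-\frac{B\lambda}{6\sqrt L}. \]
Taking $\lceil1/\lambda\rceil$ steps, each of size $2\lambda$ in $X_n$, gives
\[ P_\mu(X_n<x'+4\mid X_n\ge x')\ge cB/\sqrt L. \]
Hence $e^{-x'}\le C\alpha\sqrt L/B$. For large $L$ this implies $x'>L-\log L+2\lambda$, and therefore $x'=x$.

So an early stop requires the likelihood ratio to reach $B/(C\alpha\sqrt L)$. By the maximal inequality for nonnegative martingales, this has $P_0$-probability at most $C\alpha\sqrt L/B$.

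\medskip\noindent
{\em 2. Central rounds: $v_{-B}\le n\le v_B$.} This range has width at most $CB\sqrt L$. Let $\eta=B^{-2}$, and call $v_{i\eta}$ a grid point for each integer $|i|\le B^3$.

If $(m,n]$ contains a given grid point $v$, then $n$ is determined by the first $v$ ballots. Theorem \ref{thm:upper}, with $J=2$ and first round $v$, bounds the probability of such a stop by $C\alpha\sqrt B\,L^{1/4}$. The sum over grid points is $o(\alpha\sqrt L)$.

If $(m,n]$ contains no grid point, then $m\ge v_{-B}$ and $(n-m)I\le\eta\sqrt L+1$. A change of measure gives $\alpha P_\mu(S_n\ge\kappa,\,X_n<L-1)\le q/e$. So (\ref{eq:level2}) implies
\[ (1-1/e)\,q\le\alpha P_\mu(X_m<L,\ X_n\ge L-1)+E_\mu[e^{-X_m};X_m\ge L]. \]
By (\ref{eq:local}), $X_m$ lies in any unit interval with $P_\mu$-probability at most $C/\sqrt L$. The last term is thus at most $C\alpha/\sqrt L$. By Chebyshev's inequality, $P_\mu(X_n-X_m>2\eta\sqrt L)=o(1)$. Outside that event, the first term requires $L-1-2\eta\sqrt L\le X_m<L$. Therefore $q\le\min(1,C\eta)\alpha$ for large $L$.

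Theorem \ref{thm:upper}, with $J=\infty$ at this level, bounds the probability of all such stops together by $C\eta\alpha B\sqrt L=C\alpha\sqrt L/B$.

\medskip\noindent
{\em 3. Late rounds: $m>v_B$.} Suppose that $v_y<m\le v_{y+1}$ for an integer $y\ge B$. By (\ref{eq:level2}) and Hoeffding's lemma,
\begin{align*}
q&\le\alpha E_\mu\min(1,e^{L-X_m})\le\alpha E_\mu e^{(L-X_m)/\sqrt L}\\
&\le\alpha\exp\Big(\frac{L-mI}{\sqrt L}+\frac{3mI}{2L}\Big)\le5\alpha e^{-y/2}=:a_y.
\end{align*}
We have $L\le\log(1/a_y)\le L+y$. At level $a_y$, the range $[v_y,v_{y+1}]$ has width at most $C\sqrt{L+y}$.

Stops with $n\le v_{y+1}$ have probability at most $Ca_y\sqrt{L+y}$, by Theorem \ref{thm:upper} with $J=\infty$. Stops with $n>v_{y+1}$ satisfy the same bound, by Lemma \ref{lem:circle} with $v=N=v_{y+1}$. The sum over $y\ge B$ is at most $C\alpha\sqrt L/B$.

\medskip\noindent
{\em 4. The round with $m\le v_B<n$.} There is at most one such round, and $n$ is determined by the first $v_B$ ballots. Since $\sqrt{L/v_B}\le\mu$, Lemma \ref{lem:circle} bounds its contribution by $(\sqrt\pi/2+o(1))e^{C\mu}\alpha\sqrt L$.

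\medskip
Adding the four cases gives
\[ \rho_\infty\le\Big(\frac{\sqrt\pi}2e^{C\mu}+\frac CB+o(1)\Big)\alpha\sqrt L. \]
Since $B$ is arbitrary, both upper bounds in the theorem follow.

\paragraph{The sharp lower bound for \Minerva.}
Fix $0<\eta<1/2$ and let $\alpha,\mu\to0$. Let $s_n$, $\theta_n$ and $\Lambda$ refer to the level $a=(1-\eta)\alpha$. Take $n_1=\lfloor(1-\eta)L/I\rfloor$, so that $\mu^2n_1\sim2(1-\eta)L$.

If the first lead $s$ satisfies $x:=s/(\mu n_1)\in[\eta,1-\eta]$, take the second size to be $n=\lceil\Lambda/I(s/n_1)\rceil$. Uniformly in these $s$, Lemma \ref{lem:threshold}(a) gives
\[ n_1/n=(1-\eta)x^2+o(1),\qquad\theta_n=(s/n_1)(1+O(1/L)). \]

Under $P_\mu$, the first round stops with probability at most
\[ P_\mu(X_{n_1}\ge L-\sqrt L)+e^{-\sqrt L}=o(1). \]
Also $P_\mu(S_n<s_n)=o(1)$, because $\theta_n\le(1-\eta/2)\mu$. So the second-round tail ratio at $s_n$ is at least $(1-o(1))/(a(1+C\mu))$, which eventually exceeds $1/\alpha$. \Minerva then stops by round two whenever $S_{n_1}=s$ and $S_n\ge s_n$.

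Under $P_0$, the event $S_n\ge s_n$ has probability at least $a$. Given this event, (\ref{eq:ratio}) shows that $S_n-s_n\le L^{1/4}/\mu$ with probability $1-o(1)$. Given any such value of $S_n$, the lead $S_{n_1}$ has mean $s+o(\sqrt{n_1})$ and variance $(1+o(1))n_1(1-n_1/n)$. By the local limit theorem for the hypergeometric distribution, it equals $s$ with probability
\[ \frac{2+o(1)}{\sqrt{2\pi n_1(1-(1-\eta)x^2)}}. \]
The possible values of $x$ are spaced $2/(\mu n_1)$ apart. Summing over them gives
\[ \rho_2\ge(1-o(1))\,(1-\eta)^{3/2}\,\alpha\sqrt{\frac L\pi}\int_\eta^{1-\eta}\frac{dx}{\sqrt{1-(1-\eta)x^2}}. \]
As $\eta\to0$ the integral tends to $\pi/2$. Hence $\rho_2\ge(\sqrt\pi/2-o(1))\,\alpha\sqrt L$. Since $\rho_2\le\rho_J\le\rho_\infty$, the theorem follows. \qed

\end{document}
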